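# A change of scale explains why normalized power priors always discount

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normalized power prior lets the data decide on the power $\alpha$ to which a historical likelihood is raised. Pawel, Aust, Held and Wagenmakers (2023) found that this decision is one-sided in normal and binomial models. Conflict between historical and current data can force $\alpha$ to zero, whereas perfect agreement in large samples only moves a $\mathrm{Be}(p,q)$ prior as far as $\mathrm{Be}(p+1/2,q)$. Here, we derive their result from one observation: raising a normal likelihood to a power changes its width and nothing else. The proof needs no normal convolution, no hypergeometric functions and no Stirling formula. The same rescaling turns their binomial approximation into a limit theorem and gives bounds on the posterior of $\alpha$ at every sample size.

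## 1 Introduction

A power prior carries information from an earlier study into the Bayesian analysis of a new one (Ibrahim and Chen, 2000). The likelihood $L_0(\theta)$ of the historical data $D_0$ is raised to a power $\alpha$ between zero and one, and is then combined with the likelihood $L(\theta)$ of the current data $D$. The two data sets are pooled at $\alpha=1$, and the historical data are dropped at $\alpha=0$.

Since a suitable $\alpha$ is rarely known, the normalized power prior gives it a prior distribution, usually $\mathrm{Be}(p,q)$ with $p,q>0$ (Duan et al., 2006; Neuenschwander et al., 2009). With a flat initial prior for $\theta$, the joint prior is $L_0(\theta)^\alpha\,\mathrm{Be}(\alpha\mid p,q)/Z(\alpha)$, and Bayes' theorem gives

$$
\pi(\alpha\mid D,D_0)\propto\frac{G(\alpha)}{Z(\alpha)}\,\mathrm{Be}(\alpha\mid p,q),\qquad
Z(t)=\int L_0^t\,d\theta,\qquad G(t)=\int L\,L_0^t\,d\theta. \tag{1}
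$$

One might expect this posterior to concentrate at $\alpha=1$ when two large data sets agree. Pawel et al. (2023) showed that it does not. With $c$ the ratio of the current to the historical sample size, their result has four parts.

1. In the normal model with identical estimates, the posterior is proportional to $(1+\alpha/c)^{-1/2}\,\mathrm{Be}(\alpha\mid p+1/2,q)$, however large the samples are. It tends to $\mathrm{Be}(p+1/2,q)$ as $c\to\infty$.
2. If the estimates differ by $\delta$ historical standard errors and the current standard error tends to zero, the limiting posterior is proportional to $e^{-\alpha\delta^2/2}\,\mathrm{Be}(\alpha\mid p+1/2,q)$.
3. In the normal model, no data favor large values of $\alpha$ more than $\mathrm{Be}(p+1/2,q)$ does, so complete pooling is impossible. Conflict, in contrast, can drive the posterior to a point mass at zero.
4. In the binomial model, part 1 holds in large samples.

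Their derivation computes the marginal likelihood of each model in closed form. It then uses two hypergeometric functions and their power series in the normal model, and Stirling's formula in the binomial model. The binomial step is left as an approximation, and it is not uniform near $\alpha=0$.

Shen et al. (2026) extended the large-sample statements, for fixed $c$, to exponential families and generalized linear models. They also proved that, for given sample sizes in the normal model, identical estimates give the stochastically largest posterior. Oliveira et al. (2026) established concentration at zero under conflict for general models.

Here, we give a more elementary proof of all four parts. Constant factors in the likelihoods cancel from (1), so we divide each likelihood by its supremum. Then $0<L,L_0\le1$, and in both models identical estimates mean that $L=L_0^c$. Hence

$$
Z\text{ and }G\text{ are nonincreasing},\qquad\text{and}\qquad G(\alpha)=Z(c+\alpha)\ \text{ for identical estimates}. \tag{2}
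$$

It remains to see how $Z(t)$ varies with $t$, and a change of scale shows this without evaluating the integral.

The devices we combine are classical, and each is proved where it is used. The rescaling in Section 3 is Laplace's method, with a curvature bound of the kind used by Bach (2010). The substitution behind (14) is standard for log-concave densities (Fradelizi et al., 2016). The step from (8) to (9) is the usual passage from likelihood ratio order to stochastic order (Shaked and Shanthikumar, 2007).

We prove parts 1 to 3 in Section 2 and part 4 in Section 3, and we comment on the scope of the argument in Section 4. Appendix A treats the normal linear model. The uniform prior $\mathrm{Be}(1,1)$ serves as a running example.

## 2 Normal model

Let $\hat\theta$ and $\hat\theta_0$ be the current and historical estimates, with known standard errors $\sigma$ and $\sigma_0$, and put $c=\sigma_0^2/\sigma^2$. The likelihoods are

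$$
L(\theta)=\exp\left\{-\frac{(\theta-\hat\theta)^2}{2\sigma^2}\right\},\qquad
L_0(\theta)=\exp\left\{-\frac{(\theta-\hat\theta_0)^2}{2\sigma_0^2}\right\}.
$$

Since $L_0(\hat\theta_0+u)^t=L_0(\hat\theta_0+\sqrt t\,u)$, we have

$$
Z(t)=Z(1)/\sqrt t. \tag{3}
$$

The factor $1/Z(\alpha)\propto\sqrt\alpha$ in (1) therefore raises the first shape parameter of the prior by one half:

$$
\pi(\alpha\mid D,D_0)\propto G(\alpha)\,\mathrm{Be}(\alpha\mid p+1/2,q). \tag{4}
$$

The current data enter only through the nonincreasing weight $G$. Parts 1 to 3 can all be read from (4). Throughout this section, $A$ denotes a $\mathrm{Be}(p+1/2,q)$ random variable.

### 2.1 Identical estimates

If $\hat\theta=\hat\theta_0$, then (2) and (3) give $G(\alpha)=Z(c+\alpha)\propto(1+\alpha/c)^{-1/2}$. Thus

$$
\pi(\alpha\mid D,D_0)=\frac{(1+\alpha/c)^{-1/2}}{\mathrm E\{(1+A/c)^{-1/2}\}}\,\mathrm{Be}(\alpha\mid p+1/2,q), \tag{5}
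$$

which involves the standard errors only through $c$. The numerator and denominator of the fraction both lie between $(1+1/c)^{-1/2}$ and $1$, so

$$
(1+1/c)^{-1/2}\le\frac{\pi(\alpha\mid D,D_0)}{\mathrm{Be}(\alpha\mid p+1/2,q)}\le(1+1/c)^{1/2}. \tag{6}
$$

Letting $c\to\infty$ completes the proof of part 1.

### 2.2 Vanishing current standard error

Now fix $\hat\theta$, $\hat\theta_0$ and $\sigma_0$, and put $\delta=|\hat\theta-\hat\theta_0|/\sigma_0$ and $C=\int e^{-u^2/2}\,du$. Substituting $\theta=\hat\theta+\sigma u$ and using dominated convergence, we obtain

$$
\frac{G(\alpha)}{\sigma}=\int e^{-u^2/2}L_0(\hat\theta+\sigma u)^\alpha\,du\;\longrightarrow\;C\,e^{-\alpha\delta^2/2}\qquad(\sigma\downarrow0).
$$

The left side never exceeds $C$, so we may also pass to the limit in the normalizing constant of (4). This proves part 2:

$$
\lim_{\sigma\downarrow0}\pi(\alpha\mid D,D_0)=\frac{e^{-\alpha\delta^2/2}}{\mathrm E(e^{-A\delta^2/2})}\,\mathrm{Be}(\alpha\mid p+1/2,q). \tag{7}
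$$

The expectations in (5) and (7) are the integrals that Pawel et al. (2023) denote by ${}_2F_1(1/2,p+1/2,p+q+1/2;-1/c)$ and $M(p+1/2,p+q+1/2,-\delta^2/2)$. The formulas thus coincide with theirs, although no property of these functions was needed.

### 2.3 Limits to pooling and discounting

Let $0<a\le b<1$. Since $G\le G(b)$ to the right of $b$ and $G\ge G(a)$ to the left of $a$, equation (4) gives

$$
\frac{\Pr(\alpha>b\mid D,D_0)}{\Pr(\alpha\le a\mid D,D_0)}\le\frac{G(b)}{G(a)}\cdot\frac{\Pr(A>b)}{\Pr(A\le a)}. \tag{8}
$$

Taking $a=b$ shows that, for all estimates and standard errors,

$$
\Pr(\alpha>b\mid D,D_0)\le\Pr(A>b). \tag{9}
$$

This rules out complete pooling, and by (6) the bound is sharp. Under the uniform prior, for instance, no data can raise the probability of $\alpha>0.9$ from $0.1$ to more than $1-0.9^{3/2}\approx0.146$.

Taking $a<b$ shows that the posterior concentrates at zero whenever $G(b)/G(a)\to0$ for all such pairs. The same reasoning applies to (7), whose weight has ratio $e^{-(b-a)\delta^2/2}$. That distribution therefore concentrates at zero as $\delta\to\infty$, which completes part 3.

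Concentration at zero also occurs if the two samples grow together. Fix $\hat\theta\ne\hat\theta_0$ and let $\sigma_0\to0$ with $c$ bounded away from zero. The ratio $G(b)/G(a)$ is the expectation of $L_0(\theta)^{b-a}$ under the posterior of $\theta$ for the fixed power $a$. That posterior has variance $\sigma_0^2/(c+a)\to0$, and its mean $(c\hat\theta+a\hat\theta_0)/(c+a)$ stays away from $\hat\theta_0$. Since $L_0\le1$, and $L_0\to0$ uniformly outside every neighborhood of $\hat\theta_0$, Chebyshev's inequality gives $G(b)/G(a)\to0$.

## 3 Binomial model

Suppose that $x$ successes are observed in $n$ current trials and $x_0$ in $n_0$ historical trials, with success probability $\theta$. We assume $0<x_0<n_0$, which is necessary for the power prior to be proper. Put

$$
\hat\theta=x/n,\qquad\hat\theta_0=x_0/n_0,\qquad c=n/n_0,\qquad v=\hat\theta_0(1-\hat\theta_0).
$$

The initial prior $\mathrm{Be}(0,0)$ used by Pawel et al. (2023) is flat in $u=\operatorname{logit}\theta-\operatorname{logit}\hat\theta_0$, so we take the integrals in (1) over $u$. On this scale

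$$
L_0=e^{-n_0K(u)},\qquad K(u)=\log(1-\hat\theta_0+\hat\theta_0e^u)-\hat\theta_0u. \tag{10}
$$

Here $K(0)=K'(0)=0$ and $K''(u)=ve^u/(1-\hat\theta_0+\hat\theta_0e^u)^2$. The expression in parentheses lies between $1$ and $e^u$, so

$$
e^{-|u|}\le K''(u)/v\le e^{|u|}. \tag{11}
$$

We first show that the scaling law (3) holds in large samples. Substituting $u=w/r$ with $r=\sqrt{tn_0v}$ gives

$$
rZ(t)=\int e^{-f(w)}\,dw,\qquad f(w)=r^2K(w/r)/v.
$$

By (11), $f''(w)$ lies between $e^{-|w|/r}$ and $e^{|w|/r}$. Integrating twice from zero shows that $f(w)\to w^2/2$ as $r\to\infty$, and that $f(w)\ge|w|-1$ once $r\ge1$. Dominated convergence yields

$$
\sqrt{tn_0v}\;Z(t)\longrightarrow C\qquad\text{whenever }tn_0v\to\infty. \tag{12}
$$

Now consider any sequence of data sets with $\hat\theta=\hat\theta_0$, $n_0v\to\infty$ and $c\to c_*\in(0,\infty]$. The condition $n_0v\to\infty$ says that the numbers of historical successes and failures both grow. By (1), (2) and (12), the posterior is proportional to the prior times the weight

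$$
\frac{Z(1)}{Z(\alpha)}\cdot\frac{Z(c+\alpha)}{Z(c)}\;\longrightarrow\;\sqrt\alpha\,(1+\alpha/c_*)^{-1/2}. \tag{13}
$$

Both fractions are at most one because $Z$ is nonincreasing, so small values of $\alpha$ need no separate treatment. By bounded convergence, the posterior density converges pointwise and in total variation to (5) with $c=c_*$. For $c_*=\infty$ the limit is $\mathrm{Be}(p+1/2,q)$. This proves part 4.

A second change of scale gives a bound for every sample size. Substituting $u=w/t$, we have

$$
tZ(t)=\int\exp\{-n_0\,tK(w/t)\}\,dw.
$$

This is nondecreasing in $t$, because $tK(w/t)$ is nonincreasing when $K$ is convex and $K(0)=0$. The posterior (1) is therefore proportional to $\mathrm{Be}(\alpha\mid p+1,q)$ times the nonincreasing weight $h(\alpha)=G(\alpha)/\{\alpha Z(\alpha)\}$. So (8) holds with $h$ in place of $G$ and $B\sim\mathrm{Be}(p+1,q)$ in place of $A$. In particular, for all data,

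$$
\Pr(\alpha>b\mid D,D_0)\le\Pr(B>b). \tag{14}
$$

Under the uniform prior, the posterior probability of $\alpha>0.9$ is thus at most $0.19$.

The shape parameter $p+1$ in (14) cannot be lowered. For $x=x_0=1$ and $n=n_0=2$, the marginal likelihood is $\alpha/(2\alpha+1)$, so $\Pr(\alpha\le b\mid D,D_0)$ has order $b^{p+1}$ as $b\downarrow0$. The normal bound (9) therefore does not carry over exactly to the binomial model.

Conflict is handled as in Section 2.3. Fix $\hat\theta\ne\hat\theta_0$ and let $n_0\to\infty$ with $c$ bounded away from zero. For the fixed power $a$, the posterior of $\theta$ is $\mathrm{Be}\{x+ax_0,\,n-x+a(n_0-x_0)\}$. Its mean is again $(c\hat\theta+a\hat\theta_0)/(c+a)$, and its variance is less than $1/n$. Hence $h(b)/h(a)\le G(b)/G(a)\to0$ for $a<b$, and the posterior of $\alpha$ concentrates at zero.

## 4 Discussion

We obtained the result of Pawel et al. (2023) from the two facts in (2) and the scaling of $Z$. In the normal model, the single identity (3) gives the exact posterior for identical estimates, its limit, and the bound for arbitrary data. The bound does not require the comparison theorem of Shen et al. (2026). In the binomial model, one rescaled integral takes the place of the beta functions and Stirling's formula, and monotonicity of $Z$ justifies the passage to the limit.

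The proof also shows where the extra one half comes from. Moving from $\alpha$ to full pooling multiplies the width of the prior by $\sqrt\alpha$, so it raises the prior density at any point by a factor of at most $1/\sqrt\alpha$. No current data can reward pooling by more than this factor.

Pawel et al. (2023) conjectured that the phenomenon extends to other models. The proof of (14) confirms this at every sample size for log-concave likelihoods with a flat initial prior. Let $L_0$ be integrable and log-concave on $\mathbb R^k$ with maximum $L_0(\hat\theta_0)=1$, and let $L$ be any positive bounded likelihood. Then

$$
t^kZ(t)=\int L_0(\hat\theta_0+w/t)^t\,dw
$$

is nondecreasing in $t$, so (14) holds with $B\sim\mathrm{Be}(p+k,q)$. This covers logistic and Poisson regression whenever the historical maximum likelihood estimate exists and is unique. The bound weakens as $k$ grows, in line with the dependence on dimension observed by Shen et al. (2026).

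## Appendix A Normal linear model

Let the two data sets follow normal linear models with known error variance $\sigma^2$, design matrices $X$ and $X_0$ of full column rank $k$, and least squares estimates $\hat\theta$ and $\hat\theta_0$. Then

$$
L_0(\theta)=\exp\{-(\theta-\hat\theta_0)^\top X_0^\top X_0(\theta-\hat\theta_0)/(2\sigma^2)\},
$$

and similarly for $L$. Rescaling all $k$ coordinates gives $Z(t)=t^{-k/2}Z(1)$. Hence (4), (8) and (9) hold with $p+k/2$ in place of $p+1/2$.

Suppose that $\hat\theta=\hat\theta_0$, and let $c_1,\dots,c_k$ be the eigenvalues of $(X_0^\top X_0)^{-1}X^\top X$. Diagonalizing both quadratic forms gives affine coordinates $w$ in which $L_0=\prod_j e^{-w_j^2/2}$ and $L=\prod_j e^{-c_jw_j^2/2}$. Applying (3) in each coordinate, we obtain

$$
\pi(\alpha\mid D,D_0)\propto\mathrm{Be}(\alpha\mid p+k/2,q)\prod_{j=1}^k(1+\alpha/c_j)^{-1/2}. \tag{15}
$$

This tends to $\mathrm{Be}(p+k/2,q)$ as $\min_jc_j\to\infty$.

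The appendix of Pawel et al. (2023, arXiv version dated June 26, 2023) states instead that (5) holds with $c=|X^\top X|/|X_0^\top X_0|$. That agrees with (15) for $k=1$ but needs correction for $k\ge2$, since near zero the two densities have orders $\alpha^{p-1/2}$ and $\alpha^{p+k/2-1}$. The exponent $k/2$ already appears, for $X=X_0$, in Corollary 2.2 of Shen et al. (2026, numbered as in the arXiv version). The conclusion that complete pooling is impossible is unaffected.
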